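# Equivalence for positive assertions and finitely many sessions remains in coNEXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols that exchange certificates are usually designed for privacy, which is stated as an equivalence between two protocols. Ramanujam, Sundararajan and Suresh model certificates as logical formulas called *assertions*. They show that finding a secrecy attack with finitely many sessions is in NP when assertions are existentially quantified equalities, and they leave equivalence open. We decide equivalence against an intruder who may send every assertion that follows from its observations. We consider finitely many sessions on public channels, with a fixed set of destructors, each given by one subterm rule. For assertions built from equality, conjunction, disjunction and existential quantification, trace equivalence and labelled bisimilarity are coNEXPTIME-complete, as they are without assertions. For arbitrary first-order assertions over equality, both are decidable. We also show that trace inclusion is exactly the secrecy of certain assertions with negation. The main tool is a polynomial bound on the solutions of constraint systems that speak about what the intruder knows.

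## 1 Introduction

### 1.1 Background

In the Dolev-Yao model [DY83], messages are terms, and the network is an intruder who builds and dismantles terms according to fixed rules. Many protocols also send certificates, such as a zero-knowledge proof that a ciphertext contains a legal vote. In [RSS14, RSS17], a certificate is an *assertion*: a formula that travels with the terms it describes. The recipient can reason with it. Told that a ciphertext contains 0 or 1, and also that it contains 0 or 2, the intruder concludes that it contains 0, and can certify this to others.

The main algorithmic result for this model is that the existence of a secrecy attack with finitely many sessions is in NP [RSS22, RSS24]. This extends the theorem of [RT03] for terms.

### 1.2 The equivalence problem

The motivating applications of assertions are voting protocols. Their central requirement is that the intruder cannot tell two situations apart, and secrecy of the obvious assertion does not guarantee this.

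**Example 1.1.** A ballot $x$ under the election key $y$ is sent with the assertion
$$\exists r.\ x\bowtie \mathsf{aenc}((0,r),y)\ \vee\ x\bowtie \mathsf{aenc}((1,r),y),$$
where $\bowtie$ denotes equality. There are two honest voters $A,B$ and a corrupt one. The tallier publishes the three votes in arbitrary order. As in [CS11], the intruder resubmits $A$'s ballot together with its assertion. If $A$ votes 0 and $B$ votes 1, the result has two zeros. If they swap votes, it has two ones. So privacy fails. Yet the intruder cannot derive that $A$'s ballot contains 0, since that inference uses the behaviour of the tallier as well as the messages.

In [RSS17], anonymity of one protocol is proved by hand. The concluding section of [RSS22] asks for a study of decidability when assertions are added to the applied pi calculus [ABF18]. It also asks which equivalence properties become reachability properties when assertions are available. We answer both questions for finitely many sessions.

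### 1.3 Our contribution

We let the intruder derive an assertion if it holds in every situation that looks the same and satisfies the assertions heard so far. This definition applies to all first-order formulas. For existentially quantified equalities over pairing and encryption, it agrees with the proof system of [RSS22] (Theorem 3.4). Call an assertion *positive* if it uses only $\bowtie,\wedge,\vee,\exists$.

**Main theorem.** *Fix finitely many destructors, each given by one rule whose conclusion is a subterm of a premise. Consider protocols with finitely many sessions, public channels, nondeterministic choice and else branches.*

1. *With positive assertions, trace equivalence and labelled bisimilarity are coNEXPTIME-complete.*
2. *With arbitrary first-order assertions over equality, both are decidable, though not in elementary time.*
3. *$P$ is trace included in $Q$ iff $P$ keeps secret a finite, computable family of assertions.*

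Message size is unbounded, and the intruder has an unlimited supply of its own constants and hash functions. We do not treat the *says* connective or the uninterpreted predicates of [RSS17].

The proofs in [RT03, RSS22] shrink an attack by "zapping" to an atom every value that matches no pattern of the protocol. This fails here for two reasons.

**Example 1.2.** The intruder holds a ciphertext $c$ that it cannot open. It must send some $m$ with the assertion $\neg\exists k.\ c\bowtie\{m\}_k$. It can do so if it builds $m$ from $c$, however deep $c$ lies in $m$, because no term properly contains itself. Once $m$ is zapped to a constant, the assertion is no longer derivable.

**Example 1.3.** On receiving $x$, protocol $P$ sends $(\{x\}_k,n)$, while $Q$ sends $(\{x\}_k,\{u\}_k)$. Here $k,n$ are secret and $u$ is a public term. Only $x=u$ separates the protocols, although nothing in $P$ singles out this value. So a term may matter because of what it equals in *another* situation, and deriving an assertion involves infinitely many situations.

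We therefore zap a term to a new hash of those subterms that are kept. We also zap only where many subterms disappear, so many that no hidden part of the relevant alternative situation can rebuild them. This gives a polynomial bound on the solutions of constraints about intruder knowledge (Theorem 5.2). All our upper bounds follow from it.

### 1.4 Related work: equivalence and knowledge

Without assertions, equivalence of two symbolic traces is in coNP for subterm convergent theories [Bau05, CR12]. Cheval, Kremer and Rakotonirina [CKR24] prove that trace equivalence and labelled bisimilarity of finite processes are coNEXPTIME-complete. They also allow private channels and several rules per destructor, and take the rules as input. Our lower bound adapts their reduction, while our upper bound does not use their procedure. Zero-knowledge proofs are modelled as terms in [BMU08], and with specified transformations in [BBMMP15].

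Defining knowledge through static equivalence is an established idea [CD07, CDK09]. Epistemic logic is related to trace equivalence in [Min19], and an epistemic and strategic logic for protocols is decided in [Sch10]. Privacy is treated as reachability in the $(\alpha,\beta)$-privacy framework [GMV22, FMV24], and part 3 of our theorem is in that spirit. In these works, formulas specify properties of a protocol. Here they are also messages, so knowledge determines which runs exist.

### 1.5 Organization of the paper

Section 2 presents terms and formulas, and Section 3 solves the derivability problem. Section 4 defines protocols and expresses equivalence as secrecy. Section 5 proves the bound on solutions, and Section 6 applies it. Section 7 lists open questions. Three auxiliary proofs are in the appendices.

## 2 The Dolev-Yao model: terms and formulas

### 2.1 Terms and frames

Terms are built from variables, infinitely many *names*, and a countable set $\mathcal F$ of *constructors*. The set $\mathcal F$ contains pairing and infinitely many symbols of each arity. Names are secret until sent. Constructors, including constants, are public. We write $\mathsf{st}(\cdot)$ for the set of subterms, and measure size with equal subterms shared.

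We fix a finite set of *destructor rules* $l_1,\dots,l_k\vdash r$. These contain no names, and $r$ is a subterm of some $l_j$. The two projections for pairs are included. Other typical rules are
$$\{x\}_y,\,y\vdash x\qquad \mathsf{aenc}(x,\mathsf{pk}(y)),\,y\vdash x\qquad \mathsf{sign}(x,y),\,\mathsf{vk}(y)\vdash x .$$

A *frame* $\varphi$ is a tuple of ground terms. Its $i$th entry is $\varphi[i]$, and its prefix of length $i$ is $\varphi^i$. The set $D(\varphi)$ of *deducible* terms is the closure of the entries under constructors and rules. For fixed rules, deducibility is decidable in polynomial time by the usual saturation, as in [AC06]. An *application* in $\varphi$ is a rule together with a ground substitution $\theta$ such that every $l_j\theta$ is deducible.

A deducible term is *opaque* in $\varphi$ unless it is $f(\bar u)$ with every $u_j$ deducible.

**Observation 2.1.** *Every subterm of a deducible term is in $\mathsf{st}(\varphi)$, or is deducible and not opaque. In particular, opaque terms are in $\mathsf{st}(\varphi)$.*

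*Proof.* Let $X$ be the closure of $D(\varphi)\cap\mathsf{st}(\varphi)$ under constructors. The claim holds for subterms of members of $X$. So $X$ contains every deducible subterm of its members. It is therefore closed under the rules, and $X=D(\varphi)$. ∎

Take a variable $y_a$ for each opaque $a$. The *view* of a deducible term is given by $\langle a\rangle=y_a$ for opaque $a$, and $\langle f(\bar u)\rangle=f(\langle\bar u\rangle)$ otherwise. Views contain no names.

Each rule defines a partial function from premises to conclusion. A *recipe* is an expression built from frame positions, constructors and these functions. A *test* is a pair of recipes, and it holds in a frame if both are defined there and have the same value.

**Definition 2.2.** For frames of equal length, $\varphi\preceq\psi$ if every test that holds in $\varphi$ holds in $\psi$. The frames are *statically equivalent*, written $\varphi\sim\psi$, if $\varphi\preceq\psi\preceq\varphi$.

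A map $h$ from $D(\varphi)$ to ground terms is a *homomorphism* if it commutes with constructors and, for every application $\theta$, there is a $\theta'$ with $h(l_j\theta)=l_j\theta'$ for all $j$ and $h(r\theta)=r\theta'$.

If $\varphi\preceq\psi$, the *canonical map* sends the value of a recipe in $\varphi$ to its value in $\psi$. It is a homomorphism. Conversely, induction on recipes shows that any homomorphism $h$ gives $\varphi\preceq h(\varphi)$, with canonical map $h$. If $\varphi\sim\psi$, the canonical map is a bijection $D(\varphi)\to D(\psi)$ under which the opaque terms correspond.

### 2.2 Formulas

A *statement* is a first-order formula whose atoms are equalities $t\bowtie u$. It is interpreted over ground terms. It is *conjunctive* if it uses only $\bowtie,\wedge,\exists$, and *positive* if it may also use $\vee$. An *assertion* is a statement $\alpha(x)$ together with a public term for $x$. Several public terms can be sent as a tuple.

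A *pattern* $\bar p$ is a tuple of terms, and a frame *matches* it if it is an instance of it. The *clause* $\bar p\Rightarrow\bar q_1,\dots,\bar q_k$, where $k\ge0$, says that if the frame matches $\bar p$, then it matches some $\bar q_j$.

We use standard facts about unification [BS01]. A most general unifier (mgu) $\mu$ of a solvable system is computable in polynomial time, and has the following property.

**(U)** If $u$ is a subterm of the system, every subterm of $u\mu$ is $v\mu$ for some subterm $v$ of the system. Here $v$ can be chosen to be a non-variable unless $v\mu$ is a variable.

**Lemma 2.3.**

1. *A conjunctive statement is false or equivalent to matching a pattern, computable in polynomial time.*
2. *A positive statement of length $m$ is equivalent to a disjunction of at most $2^m$ patterns, each of polynomial size.*
3. *Every statement is effectively equivalent to a Boolean combination of patterns, and hence to a conjunction of clauses.*

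Part 1 is unification, and part 2 follows by distributing disjunctions. Part 3 is classical quantifier elimination for term algebras (see [Mah88]). We prove it for our signature in Appendix A.

**Definition 2.4 (Derivability).** We write $\varphi\Vdash\gamma$ if the statement $\gamma(\bar x)$ holds of every $\psi\sim\varphi$. An intruder who holds $\varphi$ and has been told $\Gamma(\bar x)$ *derives* $\gamma$ if $\varphi\Vdash\Gamma\to\gamma$.

## 3 Derivability problem for assertions

We first describe the tests that hold in $\varphi$ by a small system of equations. That finitely many tests suffice is familiar from [AC06]. We will need the exact shape of the equations.

Let $\theta$ be an application in $\varphi$. The *exposed* subterms of its rule are defined inductively. The premises and the conclusion are exposed. If $f(\bar l)$ is exposed and $f(\bar l)\theta$ is not opaque, its arguments are exposed. Thus $l\theta$ is deducible whenever $l$ is exposed.

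Let $L$ be the set of exposed non-variables $l$ with $l\theta$ opaque. Let $J$ consist of $L$ and the exposed variables that occur in $L$. The *block* of $\theta$ is
$$\{\,\langle l\theta\rangle=l^\sharp\mid l\in J\,\},$$
where $\sharp$ renames the variables of the rule. Note that $l\theta\in\mathsf{st}(\varphi)$ for all $l\in J$.

Applications with the same rule, the same $J$ and the same values on $J$ share a block. Different blocks use disjoint renamings. Let $E(\varphi)$ be the union of the blocks. The values on $L$ determine those on $J$, so the number of blocks is polynomial in the number of opaque terms.

**Lemma 3.1.** *A ground assignment $\eta$ to the variables $y_a$ extends to a solution of $E(\varphi)$ iff $h:t\mapsto\langle t\rangle\eta$ is a homomorphism. Hence $\varphi\preceq\psi$ iff $\psi=\langle\varphi\rangle\eta$ for a ground solution $\eta$ of $E(\varphi)$.*

*Proof.* Suppose $h$ is a homomorphism and maps the application $\theta$ to $\theta'$. Descending from the premises and the conclusion, we get
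$$h(l\theta)=l\theta'\quad\text{for every exposed }l.\tag{1}$$
So $x^\sharp\mapsto x\theta'$ solves the block of $\theta$.

Conversely, let $\eta$ be a solution and $\theta$ an application. Put $x\theta'=x^\sharp\eta$ if $x$ occurs in $L$. Every other variable $x$ of the rule is exposed, and we put $x\theta'=h(x\theta)$. Then (1) holds for $l\in J$ by the block, and for the other exposed variables by definition. For the remaining exposed terms it follows from their arguments. ∎

The system $E(\varphi)$ is computable in polynomial time. Indeed, resetting the variables outside $L$ to a fixed constant gives an application with the same block. So it suffices to try substitutions whose values are that constant or subterms of $\varphi$.

**Definition 3.2.** Suppose $E(\varphi)\cup\{\langle\varphi\rangle=\bar p\}$ is unifiable, with the variables of $\bar p$ renamed apart. Its *generic solution* $\eta$ is its mgu with the remaining variables replaced by distinct fresh names. We put $\omega(\varphi,\bar p)=\langle\varphi\rangle\eta$. If the system is not unifiable, $\omega(\varphi,\bar p)$ is undefined.

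Fresh names are chosen outside all patterns under discussion, and their choice is immaterial. The frame $\omega=\omega(\varphi,\bar p)$ matches $\bar p$. Moreover $\varphi\preceq\omega$, with canonical map $t\mapsto\langle t\rangle\eta$.

**Lemma 3.3.** *We have $\varphi\nVdash(\bar p\Rightarrow\bar q_1,\dots,\bar q_k)$ iff $\omega=\omega(\varphi,\bar p)$ is defined, $\omega\preceq\varphi$, and $\omega$ matches no $\bar q_j$. Static equivalence, and $\Vdash$ for clauses, are decidable in polynomial time.*

*Proof.* If the three conditions hold, $\omega$ is a counterexample. Conversely, let $\psi\sim\varphi$ be a counterexample. By Lemma 3.1, $\omega$ is defined, and $\psi$ arises from $\omega$ by replacing the fresh names with terms. This replacement preserves tests and matches of the $\bar q_j$. So $\omega\preceq\psi\preceq\varphi$, and $\omega$ matches no $\bar q_j$. Finally, Lemma 3.1 reduces $\preceq$ to unification. ∎

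The next theorem, proved in Appendix B, shows that Definition 2.4 extends the original notion. It is not needed for our upper bounds.

**Theorem 3.4.** *Let the rules be the projections and the two decryption rules above, with arbitrary terms as keys. Let $\gamma$ and the conjuncts of $\Gamma$ be name-free statements of the form $\exists\bar y.\ t\bowtie u$, and let $\Gamma(\varphi)$ be true. Then $\varphi\Vdash\Gamma\to\gamma$ iff the proof system of [RSS22], over this signature, derives $\gamma(\varphi)$ from the entries of $\varphi$ and the conjuncts of $\Gamma(\varphi)$.*

## 4 Protocols and the equivalence problem

A *protocol* is a closed process of the grammar
$$P,Q::=\mathbf 0\ \mid\ P\,\|\,Q\ \mid\ c!\alpha(t).P\ \mid\ c?\alpha(x).P\ \mid\ \mathsf{choose}\ x\in\{t_1,\dots,t_k\}.P\ \mid\ \mathsf{if}\ t=p\ \mathsf{then}\ P\ \mathsf{else}\ Q .$$
Here $c$ is a public channel and $\alpha$ is a statement. An input binds $x$ to the public term of the assertion received. A plain message has a trivially true statement, which we omit. The conditional matches $t$ against $p$, and binds in $P$ those variables of $p$ that are not yet bound. This covers equality tests and destructor applications. Sessions are written in parallel, each with its own nonces.

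A *path* $\pi$ is a sequence of instructions that respects the control flow. It records the alternative taken at each choice and conditional. A protocol of size $m$ has $2^{O(m\log m)}$ paths. The *label* of $\pi$ lists the channel, direction and statement $\alpha_i$ of each of its $n$ communications. We put $\Gamma_i=\bigwedge_{j\le i}\alpha_j(x_j)$ and $\Gamma=\Gamma_n$.

An *execution* along $\pi$ supplies ground terms to the inputs so that the conditionals have the recorded outcomes. Its frame lists all terms sent and received. A pattern is *originating* if every variable in an output position occurs in an earlier input position.

**Lemma 4.1.** *If $\pi$ has executions, their frames are those that match one originating pattern and none of a list of other patterns. This description is computable in polynomial time.*

*Proof.* Rename binders apart. Let $\bar u$ list the messages as written, and let $\mu$ be the mgu of the equations from choices and successful conditionals. Put $\bar t=\bar u\mu$. By induction along $\pi$, the image of each bound variable contains only variables of the inputs of $\bar t$ up to that point. So $\bar t$ is originating, and the frame determines all bindings. For each failed conditional $t=p$, exclude the conjunctive statement $\exists\bar z.\ \bar x\bowtie\bar t\wedge t\mu\bowtie p\mu$, where $\bar z$ lists the variables other than $\bar x$. ∎

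We write $\mathsf{Exec}_\pi(\bar x)$ for this description, taking it to be false if the unification fails.

**Definition 4.2.** A *run* is a pair $(\pi,\varphi)$ such that $\mathsf{Exec}_\pi(\varphi)$ and $\Gamma(\varphi)$ hold and, at each input position $i$,
$$\varphi[i]\in D(\varphi^{i-1})\qquad\text{and}\qquad\varphi^i\Vdash\Gamma_{i-1}\to\alpha_i(x_i).$$

Thus honest agents send only true assertions, and the intruder sends only derivable ones. Two runs are *indistinguishable* if they have the same label and statically equivalent frames. Since frames include the inputs, this forces the intruder to use the same recipes in both runs.

**Definition 4.3.**

- $P$ is *trace included* in $Q$ if every run of $P$ is indistinguishable from some run of $Q$. *Trace equivalence* is inclusion in both directions.
- A *bisimulation* is a symmetric relation between indistinguishable runs such that, for each related pair, every extension of one run by one instruction is related to an extension of the other by zero or more instructions. Protocols are *(labelled) bisimilar* if a bisimulation relates their empty runs.
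- $P$ *leaks* $\gamma$ at label $\tau$ if some run $(\pi,\varphi)$ of $P$ with label $\tau$ satisfies $\varphi\Vdash\Gamma\to\gamma$.

**Observation 4.4.** *Let $(\pi,\varphi)$ be a run, and let $\pi'$ be a path of any protocol with the same label.*

1. *No run along $\pi'$ is indistinguishable from $(\pi,\varphi)$ iff $\varphi\Vdash\Gamma\to\neg\mathsf{Exec}_{\pi'}$.*
2. *At most one run along $\pi'$ is indistinguishable from $(\pi,\varphi)$.*

*Proof.* Both conditions on inputs are invariant under $\sim$. So for $\psi\sim\varphi$, the pair $(\pi',\psi)$ is a run iff $\mathsf{Exec}_{\pi'}(\psi)$ and $\Gamma(\psi)$ hold. This gives part 1. For part 2, each input of $\psi$ is computed from earlier entries by the recipe used in $\varphi$. Each output is determined by $\pi'$ and the earlier inputs. ∎

For a label $\tau$, let $\gamma_{Q,\tau}$ be the conjunction of $\neg\mathsf{Exec}_{\pi'}$ over all paths $\pi'$ of $Q$ with label $\tau$. It says that the messages did not come from $Q$. Part 1 of the observation gives the following.

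**Theorem 4.5 (Equivalence as secrecy).** *$P$ is trace included in $Q$ iff there is no label $\tau$ of $P$ at which $P$ leaks $\gamma_{Q,\tau}$.*

**Example 4.6.** Positive secrets would not suffice. Let $P$ send a pair $(a,b)$ of distinct names, and let $Q$ send $(a,a)$. A positive statement leaked by $P$ holds of a pair of distinct fresh names, and hence of every pair. So $Q$ leaks it too. But $Q$ is included in $Q$, and $P$ is not.

## 5 Knowledge constraints are in NP

### 5.1 Preliminaries

**Definition 5.1.** A *component* consists of a set of input positions, an originating pattern $\bar t$, finitely many excluded patterns, and finitely many *knowledge constraints* $(i,\kappa)$. In the last, $\kappa$ is a clause on frames of length $i$. A *constraint system* is a finite set of components together with *links* $(e,e',i)$ between components.

A *solution* assigns a frame $\varphi=\varphi_e$ to each component $e$ so that:

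- **(C1)** $\varphi$ matches $\bar t$ and no excluded pattern;
- **(C2)** $\varphi[i]\in D(\varphi^{i-1})$ for each input position $i$;
- **(C3)** $\varphi^i\Vdash\kappa$ for each knowledge constraint $(i,\kappa)$;
- **(C4)** $\varphi_e^i\sim\varphi_{e'}^i$ for each link $(e,e',i)$.

**Theorem 5.2.** *For fixed destructor rules, a solvable constraint system has a solution of size polynomial in the size of the system. Solvability is in NP.*

The second claim follows from the first and Lemma 3.3. For the first, we fix a system of size $m$ and a solution. In a component with frame $\varphi=\bar t\sigma$, the *anchors* are the terms $u\sigma$ with $u$ a non-variable subterm of $\bar t$. There are at most $m$ of them. The next lemma is the basic observation of [RT03].

**Lemma 5.3.** *Suppose $t$ is not an anchor.*

1. *If $t\in\mathsf{st}(\varphi^i)$, then $t$ is deducible and not opaque in $\varphi^{i-1}$.*
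2. *If $t\in D(\varphi^i)$, then $t$ is not opaque in $\varphi^i$.*

*Proof.* For part 1, take the least $j$ with $t\in\mathsf{st}(\varphi[j])$. As $t$ is not an anchor, it occurs in $x\sigma$ for a variable $x$ of $t_j$. Since $\bar t$ is originating and $j$ is least, $j$ is an input position. So $\varphi[j]\in D(\varphi^{j-1})$, while $t\notin\mathsf{st}(\varphi^{j-1})$. By Observation 2.1, $t=f(\bar u)$ with all $u_k\in D(\varphi^{j-1})\subseteq D(\varphi^{i-1})$. Part 2 follows because opaque terms are subterms of the frame. ∎

### 5.2 Unfolding

We first study the operation that will undo a zap. Extend $\mathcal F$ to $\mathcal F'$ by finitely many new constructors $H$. Give each a *definition* $C_H[x_1,\dots,x_k]$, where $k$ is its arity. This is a name-free, non-variable term over $\mathcal F$ whose variables are exactly $x_1,\dots,x_k$.

The *unfolding* $\lambda$ is given by $\lambda H(\bar u)=C_H[\lambda\bar u]$. It fixes names and variables, and commutes with the constructors of $\mathcal F$. A term is *folded* if its head is a new constructor. For a frame $\chi$ over $\mathcal F'$, all notions are taken over $\mathcal F'$. For $\lambda\chi$, they are taken over $\mathcal F$.

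**Definition 5.4.** A frame $\chi$ is *tame* if:

- **(T1)** $\lambda$ is injective on $\mathsf{st}(\chi)$;
- **(T2)** the arguments of every folded subterm of $\chi$ are in $D(\chi)$;
- **(T3)** if $a$ is opaque in $\chi$ and $\lambda a$ matches a subterm $l$ of a rule, then $a$ matches $l$.

**Lemma 5.5.** *Let $\chi$ be tame.*

1. *$D(\lambda\chi)=\lambda D(\chi)$, and $u\in D(\chi)$ is opaque iff $\lambda u$ is opaque in $\lambda\chi$. Identifying $y_a$ with $y_{\lambda a}$, we have $\langle\lambda u\rangle=\lambda\langle u\rangle$.*
2. *$E(\lambda\chi)=\lambda E(\chi)$, up to the renamings in the blocks.*
3. *If $\chi\preceq\psi$, then $\lambda\chi\preceq\lambda\psi$.*
4. *Let $\bar p$ be a pattern over $\mathcal F$. If $\eta$ is a generic solution for $(\chi,\bar p)$, then $\lambda\circ\eta$ is one for $(\lambda\chi,\bar p)$.*

*Proof.* Put $G=\lambda D(\chi)$. Unfolding a derivation gives a derivation, so $G\subseteq D(\lambda\chi)$. The set $G$ is closed under the constructors of $\mathcal F$. Each of its members is $\lambda a$ for an opaque $a$, or is $f(\bar v)$ with all $v_j\in G$.

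*Claim A. If $u\in\mathsf{st}(\chi)$ and $\lambda u\in G$, then $u\in D(\chi)$.*

We use induction on $u$. If $\lambda u=\lambda a$ with $a$ opaque, then $u=a$ by (T1). If $u$ is folded, use (T2). Otherwise $u=f(\bar u)$ with all $\lambda u_j\in G$, and the induction hypothesis applies.

*Claim B. If a substitution $\theta$ puts all premises of a rule in $G$, then $\theta=\lambda\circ\theta^*$ for an application $\theta^*$ in $\chi$.*

Choose $x\theta^*$ to be a $\lambda$-preimage of $x\theta$. Take it in $\mathsf{st}(\chi)$ if possible, otherwise in $D(\chi)$ if possible, and otherwise take $x\theta$ itself. We show by induction on subterms $l$ of the rule that $l\theta\in G$ implies $l\theta^*\in D(\chi)$.

For a variable, this follows from the choice and Claim A. Suppose $l$ is not a variable and $l\theta=\lambda a$ with $a$ opaque. By (T3), $a$ matches $l$. By (T1), the matching substitution agrees with $\theta^*$, so $l\theta^*=a$. In the remaining case, the arguments of $l\theta$ lie in $G$, and we use the induction hypothesis. This proves Claim B.

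By Claim B, $G$ is closed under the rules, so $G=D(\lambda\chi)$. A non-opaque term unfolds to a non-opaque term. An opaque term is not folded, by (T2), so its unfolding is opaque by Claim A. By (T1), $\lambda$ is thus a bijection between opaque terms. The identity for views follows by induction. This proves part 1.

By part 1, applications $\theta^*$ and $\lambda\circ\theta^*$ have the same exposed terms and the same set $J$. The block of the first unfolds to the block of the second. This correspondence of blocks is injective by (T1) and surjective by Claim B. This proves part 2, and part 3 follows by Lemma 3.1.

For part 4, take a successful computation of the standard unification algorithm on $E(\chi)\cup\{\langle\chi\rangle=\bar p\}$, and apply $\lambda$ to every system in it. Each step still preserves the set of unifiers. For variable elimination, this holds because $\lambda$ commutes with substitution. For decomposition at $H$, it holds because $C_H$ contains all its variables. The final solved form unfolds to a solved form. So the mgu unfolds to an mgu, and we conclude by parts 1 and 2. ∎

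### 5.3 The zap

Linked frames have to be zapped together. A *node* is a pair $(e,t)$ with $t\in\mathsf{st}(\varphi_e)\cup D(\varphi_e)$. For each link $(e,e',i)$, with canonical bijection $h$, identify $(e,t)$ with $(e',h(t))$ for all $t\in D(\varphi_e^i)$. This generates a partition of the nodes into *classes*.

A class has at most one node in each component. To see this, let $j$ be least with $t\in D(\varphi_e^j)$, and take a recipe for $t$ over $\varphi_e^j$. Each identification preserves $j$, and preserves being the value of this recipe. Non-deducible nodes form singleton classes.

If $u=p\theta$, the *footprint* of $p$ on $u$ is the set of terms $p'\theta$ with $p'$ a non-variable subterm of $p$. It is empty if $u$ does not match $p$. The same definition applies to tuples. In each component we *mark* the following nodes.

- **(M1)** The anchors.
- **(M2)** The footprints of subterms of rules on anchors.
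- **(M3)** Consider each knowledge constraint $(i,\ \bar p\Rightarrow\bar q_1,\dots,\bar q_k)$ for which $\omega=\omega(\varphi^i,\bar p)$ is defined and the canonical map $h:D(\varphi^i)\to D(\omega)$ is injective. Mark $t\in D(\varphi^i)$ if $h(t)$ lies in the footprint of some $\bar q_j$ on $\omega$. Also mark it if $h(t)$ lies in the footprint of a subterm of a rule on $h(a)$, for some $a$ opaque in $\varphi^i$.

A class is marked if one of its nodes is. There are polynomially many marked classes. For (M3), this uses the injectivity of $h$.

An unmarked class contains no anchors. By Lemma 5.3, every identification involving one of its nodes preserves the head and also identifies the arguments. So an unmarked class has a well-defined head constructor and well-defined argument classes.

Call a symbol of $\mathcal F$ *foreign* if it occurs neither in the system nor in the rules. A node with a foreign head is not an anchor, so canonical maps preserve its head. It follows that every node in its class has that head, and that none of them is marked.

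Choose $s$, polynomial in $m$, with the following property. For any frame $\chi$ with at most $m$ opaque terms and any pattern $\bar p$ of the system, $\bar p$ and the right-hand sides of $E(\chi)$ together have at most $s$ subterms. The bound on the number of blocks provides such an $s$.

We now choose the set $B$ of classes to keep. Start with the set $B_0$ consisting of the marked classes, the classes of the arguments of their nodes, and the classes of the frame entries. Its size is polynomial.

For unmarked $z\in B$, let $\mathsf{In}(z)$ be the set of classes outside $B$ that can be reached from $z$ by descending to arguments without meeting $B$ again. While some unmarked $z\in B$ has $0<|\mathsf{In}(z)|\le s$, add $\mathsf{In}(z)$ to $B$. After such a step, $\mathsf{In}$ is empty for $z$ and for all the added classes, and it stays empty. So there are at most $|B_0|$ steps, and finally $|B|\le(s+1)|B_0|$.

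Let $Z$ be the set of unmarked $z\in B$ such that $\mathsf{In}(z)\ne\varnothing$ or the head of $z$ is foreign. Then
$$\text{every }z\in Z\text{ has a foreign head or satisfies }|\mathsf{In}(z)|>s.\tag{2}$$
For $z\in Z$, let $\bar b_z$ list, without repetition, the classes in $B$ that are arguments of $z$ or of a member of $\mathsf{In}(z)$. Expanding $z$ down to these classes gives $z=C_z[\bar b_z]$. Introduce a new constructor $H_z$ with definition $C_z$. This is a definition in the sense of Section 5.2, since every unmarked class has a constructor at its head.

Within a component, we identify a class with its term in that component, when it has one.

**Definition 5.6.** In each component, the *zap* $\nu$ fixes names and satisfies
$$\nu z=H_z(\nu\bar b_z)\quad\text{for }z\in Z,\qquad\qquad\nu f(\bar u)=f(\nu\bar u)\quad\text{otherwise.}$$

We have $\lambda\nu t=t$, so $\nu$ is injective. A term in $B\setminus Z$ has all its arguments in $B$. Hence
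$$\mathsf{st}(\nu\varphi^i)\subseteq\nu\bigl(B\cap\mathsf{st}(\varphi^i)\bigr).\tag{3}$$
No foreign symbol occurs in $\nu\varphi$, and each $H_z$ has arity at most $|B|$. So the zapped frames have polynomial size.

We will show that they form a solution over $\mathcal F'$. This proves Theorem 5.2, since an arity-preserving bijection $\mathcal F'\to\mathcal F$ that fixes the symbols of the system and the rules carries solutions to solutions.

Condition (C1) is immediate. Anchors are not in $Z$, so $\nu(\bar t\sigma)=\bar t(\nu\circ\sigma)$. If $\nu\varphi$ matched an excluded pattern, so would $\varphi=\lambda\nu\varphi$.

### 5.4 Preserving deducibility and links

Applying Lemma 5.3(2) along $\mathsf{In}(z)$, we see that if $z\in Z\cap D(\varphi^i)$, then $\mathsf{In}(z)$ and $\bar b_z$ lie in $D(\varphi^i)$. This gives the following.

**Observation 5.7.** *If $t$ is deducible and not opaque in $\varphi^i$, every argument of $\nu t$ is $\nu t'$ for a proper subterm $t'\in D(\varphi^i)$ of $t$.*

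**Lemma 5.8.** *For each $i$, the frame $\nu\varphi^i$ is tame, and $\nu D(\varphi^i)\subseteq D(\nu\varphi^i)$. The opaque terms of $\nu\varphi^i$ are the terms $\nu a$ with $a$ opaque in $\varphi^i$. In particular, (C2) is preserved.*

*Proof.* We use induction on $i$. Condition (T1) follows from (3).

By (3), a subterm of $\nu\varphi^i$ has the form $\nu t$ with $t\in\mathsf{st}(\varphi^i)$. If $t$ is not an anchor, it is deducible and not opaque in $\varphi^{i-1}$, by Lemma 5.3. By Observation 5.7 and the induction hypothesis, the arguments of $\nu t$ are then deducible from $\nu\varphi^{i-1}$. This proves (T2). It also shows that every opaque term of $\nu\varphi^i$ is $\nu a$ for an anchor $a$.

If such an $a$ equals $l\theta$, with $l$ a subterm of a rule, then the footprint avoids $Z$ by (M2). So $\nu a=l(\nu\circ\theta)$, which proves (T3).

The description of the opaque terms now follows from Lemma 5.5(1) and (3). The inclusion follows from this description by induction on terms, using Observation 5.7. ∎

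**Lemma 5.9.** *Condition (C4) is preserved.*

*Proof.* Let $\varphi\sim\varphi'$ be two linked prefixes, with canonical bijection $h$ and zaps $\nu,\nu'$. Put $\chi=\nu\varphi$. Define $g$ on $D(\chi)$ by setting $g(\nu a)=\nu'h(a)$ for $a$ opaque in $\varphi$, and letting it commute with all constructors.

The terms $t$ and $h(t)$ lie in the same class. So if they are not opaque, their zaps have the same head and corresponding arguments. By induction,
$$g(\nu t)=\nu'h(t)\quad\text{for all }t\in D(\varphi).$$

We check that $g$ is a homomorphism, using Lemma 3.1. Let $\theta^*$ be an application in $\chi$. Then $\theta=\lambda\circ\theta^*$ is an application in $\varphi$ with the same set $J$. Let $h$ map it to $\theta'$. For $l\in J$, the term $l\theta^*$ is a subterm of $\chi$, so it equals $\nu(l\theta)$ by (3). By (1),
$$g(l\theta^*)=\nu'(l\theta')=l(\nu'\circ\theta').$$
The last equality is trivial if $l$ is a variable. Otherwise $l\theta'$ is opaque, hence an anchor, and (M2) applies. So $x^\sharp\mapsto\nu'(x\theta')$ solves the block of $\theta^*$.

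Thus $\nu\varphi\preceq g(\nu\varphi)=\nu'\varphi'$. The converse is symmetric. ∎

### 5.5 Preserving knowledge

**Lemma 5.10.** *Condition (C3) is preserved.*

*Proof.* Let $(i,\kappa)$ be a knowledge constraint, with $\kappa=(\bar p\Rightarrow\bar q_1,\dots,\bar q_k)$. Put $D=D(\varphi^i)$ and $\chi=\nu\varphi^i$, and suppose $\chi\nVdash\kappa$. By Lemma 3.3, $\omega^*=\omega(\chi,\bar p)$ is defined, is statically equivalent to $\chi$, and matches no $\bar q_j$. We show that $\omega=\lambda\omega^*$ is a counterexample to $\varphi^i\Vdash\kappa$.

Let $\eta$ be the generic solution defining $\omega^*$, and let $h^*:D(\chi)\to D(\omega^*)$ be the canonical bijection. Put $g=h^*\circ\nu$. This is an injective map on $D$. By Lemma 5.5(4), $\omega=\omega(\varphi^i,\bar p)$, and the canonical map from $\varphi^i$ to $\omega$ is
$$h(t)=\langle t\rangle(\lambda\circ\eta)=\lambda(\langle\nu t\rangle\eta)=\lambda g(t).$$

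*Step 1: the subterms of $\omega^*$.* Apply (U) to $E(\chi)\cup\{\langle\chi\rangle=\bar p\}$. A subterm of a left-hand side is the view of a deducible subterm of $\chi$. By (3), $\eta$ maps it into $g(B\cap D)$. Since $\chi$ has at most $m$ opaque terms, the right-hand sides have at most $s$ subterms. None of these is folded. No foreign symbol occurs in the system. Therefore:

- (a) at most $s$ subterms of $\omega^*$ lie outside $g(B\cap D)$;
- (b) every folded subterm of $\omega^*$ is $g(z)$ for some $z\in Z\cap D$;
- (c) no foreign symbol occurs in $\omega^*$.

Put $U=g(D)\cup\mathsf{st}(\omega^*)$. If $t\in D$ is opaque, $g(t)$ is opaque in $\omega^*$ and so is a subterm of it. Otherwise $g(t)$ has the head of $\nu t$, and its arguments lie in $g(D)$ by Observation 5.7. So $U$ is closed under subterms, and (b) holds for all folded members of $U$.

*Step 2: $\lambda$ is injective on $U$.* Suppose not. Choose distinct $u,u'\in U$ with $\lambda u=\lambda u'$ of least height. If neither is folded, they have the same head, and some pair of their arguments contradicts minimality.

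So we may assume $u=g(z)$, with $z=f(t_1,\dots,t_n)\in Z\cap D$. Every $t_j$ is in $D$, and
$$\lambda u=h(z)=f(\lambda g(t_1),\dots,\lambda g(t_n)).$$

Suppose $u'$ is folded, say $u'=g(z')$ with $z'\in Z\cap D$. The same formula for $z'$ gives $z'=f(\bar t')$ with $\lambda g(t'_j)=\lambda g(t_j)$. By minimality and the injectivity of $g$, we get $\bar t'=\bar t$. Then $u'=u$, a contradiction.

So $u'$ is not folded, and its head is $f$. By minimality,
$$u'=f(g(t_1),\dots,g(t_n))=h^*(f(\nu\bar t)).$$
If $u'=g(t')$ for some $t'\in D$, then $\nu t'=f(\nu\bar t)$. Applying $\lambda$ gives $t'=z$, and again $u'=u$. Hence $u'\in\mathsf{st}(\omega^*)$.

By (c), $f$ is not foreign, so $|\mathsf{In}(z)|>s$ by (2). The members of $\mathsf{In}(z)$ are neither opaque nor in $Z$, so $g$ commutes with their heads. Thus $g(t)$ is a subterm of $u'$ for every $t\in\mathsf{In}(z)$. Since $g$ is injective, these are more than $s$ subterms of $\omega^*$ outside $g(B\cap D)$. This contradicts (a).

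*Step 3: unfolding creates no relevant match.* By Step 2, $h=\lambda\circ g$ is injective. So the marks (M3) were placed for this constraint.

Let $u$ be a subterm of $\omega^*$, or the tuple $\omega^*$ itself. Suppose $\lambda u$ matches a pattern $p$ over $\mathcal F$, with a footprint disjoint from $h(Z\cap D)$. Then $u$ matches $p$. To see this, descend through $p$ and $u$ together. At a non-variable position of $p$, the subterm of $u$ is not folded, by (b), so the heads agree. At two occurrences of one variable, the subterms of $u$ have equal unfoldings, so they are equal by Step 2.

Since $Z$ is unmarked, the footprints in (M3) are disjoint from $h(Z\cap D)$. This has two consequences. First, $\omega$ matches no $\bar q_j$, because $\omega^*$ matches none. Second, $\omega^*$ satisfies (T3), because its opaque terms are the $g(a)$ with $a$ opaque in $\varphi^i$.

The frame $\omega^*$ also satisfies (T1), by Step 2, and (T2), by (b) and Observation 5.7. So it is tame. From $\omega^*\preceq\chi$ and Lemma 5.5(3), we get $\omega\preceq\varphi^i$. Now Lemma 3.3 gives $\varphi^i\nVdash\kappa$, contradicting (C3) for the original solution. ∎

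This completes the proof of Theorem 5.2.

## 6 Applications: deciding equivalence

### 6.1 Runs as components

Fix a path $\pi$. By Lemmas 2.3 and 4.1, $\mathsf{Exec}_\pi\wedge\Gamma$ is a finite disjunction of conditions of the form (C1). In each, the pattern to be matched is an instance of an originating pattern, and so is originating. The conditions on inputs are (C2), together with the clauses for $\Gamma_{i-1}\to\alpha_i$. So the frames of the runs along $\pi$ are the solutions of finitely many components, which we can compute. Any further requirement $\varphi\Vdash\Gamma\to\gamma$ can be added as knowledge constraints.

Suppose the statements of the protocols are positive. Each $\Gamma_i$ is then a disjunction of exponentially many patterns $\bar p$, and each $\alpha_i$ is a disjunction of exponentially many patterns $\bar q$.

- For (C1), we select one disjunct of $\Gamma$.
- The statement $\Gamma_{i-1}\to\alpha_i$ gives one clause for each $\bar p$, with all the $\bar q$ on the right.
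- The statement $\Gamma\to\neg\mathsf{Exec}_{\pi'}$ gives at most one clause for each $\bar p$. Its left side is the most general common instance of $\bar p$ and the pattern of $\pi'$. Its right side lists the excluded patterns of $\pi'$.

So each component can be built in exponential time. For conjunctive statements, each of these implications gives at most one clause, of polynomial size.

### 6.2 The decision procedures

**Theorem 6.1.** *For fixed destructor rules and the protocols of Section 4, trace equivalence and bisimilarity are decidable. If all statements are positive, both problems are coNEXPTIME-complete.*

*Proof.* To refute trace inclusion of $P$ in $Q$, guess a path of $P$, with label $\tau$, and one of its components. Add the clauses for $\Gamma\to\gamma_{Q,\tau}$ and test solvability. This is correct by Theorem 4.5.

For bisimilarity, define a *refutation* of a pair $(\rho_1,\rho_2)$ of indistinguishable runs recursively. It consists of an extension $\rho$ of one of them, say $\rho_1$, by one instruction, and a refutation of $(\rho,\rho')$ for every *reply* $\rho'$. A reply is an extension of $\rho_2$ that is indistinguishable from $\rho$.

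Since paths have bounded length, $P$ and $Q$ fail to be bisimilar iff their empty runs have a refutation. Its depth is at most the total size of $P$ and $Q$. By Observation 4.4(2), there is at most one reply along each path. So a refutation has at most exponentially many nodes.

Guess this tree, recording only the paths, and guess a component for each run in it. At each node, add the following:

- a link between $\rho$ and $\rho_1$, at the length of the frame of $\rho_1$;
- a link between $\rho$ and each listed reply, at full length;
- the clauses for $\Gamma\to\neg\mathsf{Exec}_{\pi'}$ on $\rho$, for every unlisted path $\pi'$ that extends the path of $\rho_2$ and has the label of $\rho$.

A refutation solves the system for suitable guesses, by Observation 4.4(1).

Conversely, a solution supplies runs along the guessed paths. Prefixes of runs are runs. So the links and Observation 4.4(2) force $\rho$ to extend $\rho_1$, and each listed reply to extend $\rho_2$. The added clauses exclude replies along unlisted paths, and each listed path carries only the listed reply. Hence the solution is a refutation.

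For both problems there are finitely many possible guesses, and Theorem 5.2 decides each of them. For positive statements, the guesses and the systems have exponential size. So inequivalence is in NEXPTIME. The lower bounds hold without assertions, and are proved in Appendix C. ∎

There is no elementary bound for arbitrary statements. For a sentence $\alpha$ and a constant $0$, the protocol $c!\alpha(0).\mathbf 0$ is equivalent to $\mathbf 0$, in either sense, iff $\alpha$ is false. The first-order theory of an injective pairing function on an infinite set is not elementary [FR79]. Together with Theorems 4.5 and 6.1, this proves the main theorem.

Since the bound in Theorem 5.2 is polynomial, it also gives sharper results for conjunctive assertions. The first is the counterpart of the theorem of [RSS22] in our model, with else branches and arbitrary rules of the form in Section 2.

**Theorem 6.2.** *Fix the destructor rules, and let all statements be conjunctive.*

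1. *Deciding whether $P$ leaks a given conjunctive $\gamma$ at a given label is in NP.*
2. *Trace equivalence is in coNP for protocols that have no $\mathsf{choose}$ and use each channel in at most one instruction.*

*Proof.* For part 1, guess the path. Its component, with the clause for $\Gamma\to\gamma$, has polynomial size.

For part 2, a label determines which communications of $Q$ are executed, and hence the outcomes of the conditionals above them. Other conditionals can be dropped from a path without changing the frame. So one path suffices in $\gamma_{Q,\tau}$, and the system in the proof of Theorem 6.1 has polynomial size. ∎

## 7 Future work

The language of [RSS17] also has predicates and the *says* connective. Arbitrary first-order reasoning about uninterpreted predicates is undecidable, so one would have to restrict their occurrences, perhaps to positive ones. We have not treated this extension, nor private channels.

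Our analysis relies on the single most general frame $\omega(\varphi,\bar p)$. A destructor with several rules would require a family of such frames. Algebraic operators are a larger obstacle, since both the views of Section 2 and the counting in Lemma 5.10 use the freeness of constructors. Homomorphic encryption is the case of most interest for voting.

## A Proof of Lemma 2.3(3)

A conjunction of patterns is false or equivalent to a pattern. So it suffices to eliminate $\exists y$ from the condition that $(\bar x,y)$ matches $(\bar t,u)$ and none of $\bar q_1,\dots,\bar q_k$.

Let $\bar z$ list the variables of $\bar t$, and let $\bar w$ list the other variables of $u$. The condition that $(\bar t,u)$ matches $\bar q_j$ is a conjunctive statement about $(\bar z,\bar w)$. Discard it if it is false, and otherwise write it as a pattern $(\bar a_j,\bar b_j)$.

Call $j$ *relevant* if $\bar b_j$ consists of distinct variables that do not occur in $\bar a_j$. For relevant $j$, the condition says only that $\bar z$ matches $\bar a_j$. For all other $j$ at once, it fails when $\bar w$ is given distinct names that are fresh for the patterns and for the values of $\bar z$.

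Now $\bar x=\bar t$ determines $\bar z$. So a suitable $y$ exists iff $\bar x$ matches $\bar t$ and, for each relevant $j$, the conjunctive statement
$$\exists\bar z.\ \bar x\bowtie\bar t\ \wedge\ \bar z\text{ matches }\bar a_j$$
is false. This is a Boolean combination of patterns. ∎

## B Proof of Theorem 3.4

Rename bound variables apart. Let $T$ consist of the entries of $\varphi$ and the bound variables $\bar y$ of $\Gamma$. Let $A$ be the set of equalities in $\Gamma(\varphi)$.

We use the following reduction from [RSS22, Section 3]; see also [RSS24]. Suppose the quantified variables of $\exists\bar z.\ t\bowtie u$ occur at abstractable positions. Then it is provable iff there are witnesses for $\bar z$, derivable from $T$, for which the instantiated equality follows from $A$ by the equality rules.

The equality rules are reflexivity for derivable terms, symmetry, transitivity, congruence, and projection from $f(\bar t)\bowtie f(\bar u)$ when all the arguments are derivable. Abstractability asks that the subterms along the way to each quantified variable, and their siblings, be derivable from $T$ and $\bar z$. It holds here, since statements are built from constructors and variables only. For the same reason, all public terms are derivable from $\varphi$.

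The variables $\bar y$ behave like fresh constants. So taking views is a bijection from the terms derivable from $T$ to the name-free terms over $\bar y$ and the $y_a$. Under this bijection, the equality rules become ordinary equational reasoning together with injectivity of constructors.

Since $\Gamma(\varphi)$ is true, $\langle A\rangle$ has an mgu $\mu$. The rules derive $v=v'$ from $\langle A\rangle$ iff $v\mu=v'\mu$. Soundness is clear. For completeness, the rules simulate each step of a successful unification, so they derive $x=x\mu$ for every variable $x$.

Let $\omega$ be $\langle\varphi\rangle\mu$ with variables replaced by distinct fresh names. By the above, $\gamma(\varphi)$ is provable iff $\gamma(\omega)$ is true. To turn ground witnesses into views, change the fresh names back into variables, and all other names into a constant.

In any application of the rules of the theorem, the instance of every subterm of a premise is deducible. So every block is empty, and $\varphi\preceq\omega$ by Lemma 3.1. Moreover, every $\psi\sim\varphi$ that satisfies $\Gamma$ arises from $\omega$ by replacing names with terms, and this replacement preserves $\gamma$. Taking $\psi=\varphi$ gives $\omega\sim\varphi$. Since $\omega$ satisfies $\Gamma$, we conclude that $\gamma(\omega)$ holds iff $\varphi\Vdash\Gamma\to\gamma$. ∎

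## C The lower bound in Theorem 6.1

Following [CKR24], we reduce from succinct 3SAT, which is NEXPTIME-complete [PY86]. A circuit maps the index of a clause to its three literals. Each literal is given by the binary address of a variable and the value, 0 or 1, that makes the literal true. We encode an assignment as a complete tree of pairs with leaves 0 and 1.

Let $\mathsf{OK}=c!0.\mathbf 0$. The process $\mathsf{Check}(x)$ first chooses the bits of a clause index. It evaluates each gate by choosing a row of its truth table and matching the row against the gate's inputs. It stops if this match fails.

It then treats the three literals in turn, walking down $x$ along the address. One step of the walk, from the term $y$ with address bit $b$, is
$$\mathsf{if}\ y=(y_0,y_1)\ \mathsf{then}\ \bigl(\mathsf{choose}\ z\in\{(0,y_0),(1,y_1)\}.\ \mathsf{if}\ z=(b,y')\ \mathsf{then}\ \cdots\ \mathsf{else}\ \mathbf 0\bigr)\ \mathsf{else}\ \mathsf{OK}.$$
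If the leaf reached makes the literal true, the process stops. Otherwise it moves to the next literal, or to $\mathsf{OK}$ after the third.

This process has polynomial size. It cannot reach $\mathsf{OK}$ if $x$ encodes a satisfying assignment. Conversely, if it cannot reach $\mathsf{OK}$, then every clause has a literal whose address leads in $x$ to the required value. The formula is then satisfiable. Put
$$P=c?x.\ \mathsf{choose}\ b\in\{0,1\}.\ \mathsf{if}\ b=0\ \mathsf{then}\ \mathsf{OK}\ \mathsf{else}\ \mathsf{Check}(x),\qquad Q=c?x.\ \mathsf{Check}(x).$$

Suppose the formula is satisfiable. After receiving a satisfying tree, $P$ can produce an output and $Q$ cannot. The tree contains no names, so an indistinguishable run must have the same input. Hence $P$ and $Q$ are neither trace equivalent nor bisimilar.

Suppose it is unsatisfiable. Then $\mathsf{Check}(x)$ can silently reach $\mathsf{OK}$ for every $x$. So $Q$ answers the choice $b=0$ by moving to $\mathsf{OK}$, and the choice $b=1$ by staying put. If $Q$ moves first, $P$ chooses $b=1$ and copies the move. Thereafter the two copy each other. Hence they are bisimilar, and so trace equivalent. ∎
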